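# Optimal Graph Canonicalization in Time Quasipolynomial in the Eigenvalue Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Any neural network becomes exactly permutation invariant if each input graph is first replaced by a single representative of its isomorphism class. For spectral methods, the difficulty of finding this representative is measured by the largest eigenvalue multiplicity $k$. Graphs with bounded $k$ have been known to be tractable since 1982, but the best published parameterized bound for $n$ nodes is $k^{O(k)}n^{O(1)}$, even for isomorphism testing. We show that the exponential dependence on $k$ is unnecessary. We give a deterministic algorithm that computes a canonical form, and a frame of minimum size, in time $2^{(\log 2k)^{O(1)}}n^{O(1)}$. Improving the dependence on $k$ to a polynomial would put graph isomorphism in P. The proof reduces canonicalization to problems whose size depends only on $k$, together with linear algebra over finite fields. As a result, we obtain exactly invariant and universal graph models, including continuous ones, with this preprocessing cost.

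## 1 Introduction

A model that learns from graphs should not depend on how the nodes are numbered. One can build this symmetry into every layer, usually at some cost in expressive power. One can also keep an unrestricted backbone and average it over an equivariant set of node orderings, called a frame [20]. The number of backbone evaluations is then the number of distinct reordered graphs, so the best possible frame produces just one [18].

Eigenvectors are a standard tool for constructing such orderings [18, 20]. They are defined only up to a change of basis in each eigenspace [15], which makes the largest eigenvalue multiplicity $k$ a natural measure of difficulty. Hordan et al. [11] proposed it as a scale for the expressive power of spectral networks and showed that many architectures are incomplete already at $k=1$. Hordan, Dym and Seppelt [12] then gave a complete canonicalization for that case.

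The cost of completeness at larger $k$ has remained open. Babai, Grigoryev and Mount [4] test isomorphism in time $n^{O(k)}$. Evdokimov and Ponomarenko [8] removed $k$ from the exponent of $n$, and Arvind and Rattan [1] reached $k^{O(k)}n^{O(1)}$. At $k=n$ these bounds are exponential, although Babai [2, 3] handles all graphs in quasipolynomial time. Similar gaps have been closed for degree, genus and treewidth [10, 19, 23]. To our knowledge, not even $n^{\operatorname{polylog}k}$ was known for eigenvalue multiplicity.

In this paper, we compute an optimal frame in time
$$2^{(\log 2k)^{O(1)}}\,n^{O(1)}$$
(Theorem 4.4). The graph may be weighted, directed and carry node features. The multiplicity may be that of the adjacency matrix, the Laplacian or the normalized Laplacian. The range covered in polynomial time grows from $k=O(\log n/\log\log n)$ to $k\le 2^{(\log n)^{\varepsilon}}$, for an absolute constant $\varepsilon>0$.

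We call Babai's algorithm only on sets of size quasipolynomial in $k$. The obstacle is that small eigenspaces do not imply small orbits: the $n$-cycle has $k=2$ and a single orbit of size $n$. In Section 3 we show that such large orbits can be traded for abelian ones, which linear algebra handles. In Section 4 we assemble the frame from frames of induced subgraphs. After each step the remaining ambiguity again acts on spaces of dimension at most $k$, so the losses do not accumulate.

## 2 Preliminaries

A *graph* is a map $c\colon\Omega\times\Omega\to\Sigma$, where $\Sigma$ is a linearly ordered set of colors. Node features sit on the diagonal. We replace colors by their ranks at the outset and omit this sorting cost. Logarithms have base 2, and the bounds $k,K,q$ are at least 2. We write $\operatorname{qp}(k)$ for any bound $2^{O((\log k)^a)}$ with absolute constants. Such bounds are closed under products and composition.

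### 2.1 Frames and Labeling Cosets

A *labeling* of a finite set $B$ is a bijection $\lambda\colon B\to[|B|]$. Following [5, 21], a *labeling coset* is a set $\Lambda=G\lambda$ with $G\le S_{|B|}$. It is stored as $\lambda$ and generators of $G$. A coset on $B\subseteq\Omega$ is *tight* for $c$ if all its labelings turn the induced graph $c|_B$ into the same graph on $[|B|]$. Equivalently, $\lambda^{-1}G\lambda\le\operatorname{Aut}(c|_B)$.

A procedure is *equivariant* if every isomorphism between two inputs carries the first output to the second, with cosets regarded as sets. A *frame* assigns to each graph, equivariantly, a nonempty set of labelings. Ma et al. [18, Theorem 3.1] show that a frame contains $|\operatorname{Aut}(c)|$ labelings for each distinct relabeled graph it produces. A tight frame therefore has the least possible size, and we call it *optimal*. Its single relabeled graph $c^*$ is a *canonical form*.

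Suppose $G$ acts on an ordered set and $x$ is a string on that set. To *canonize $x$ under $G$* is to compute $\{g\in G: gx=x^*\}$, where $x^*$ is a member of the orbit $Gx$ that does not depend on which member was supplied.

### 2.2 Multiplicity and Width

A *coherent algebra* is a space of complex $\Omega\times\Omega$ matrices that contains the identity and the all-ones matrix, and is closed under matrix products, entrywise products and adjoints. It has a basis of 0/1 matrices whose supports partition $\Omega^2$. A graph is *coherent* if its color classes form such a basis. It is *homogeneous* if, in addition, it has only one diagonal color. In that case each color is a digraph with constant and equal in- and out-degrees.

Let $\mathcal A(c)$ be the smallest coherent algebra containing the color classes of $c$. The two-dimensional Weisfeiler–Leman algorithm computes the corresponding coherent graph equivariantly in polynomial time. This *coherent closure* has the same automorphisms as $c$.

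A unital matrix algebra closed under adjoints is unitarily equivalent to $\bigoplus_i M_{n_i}(\mathbb C)\otimes \mathrm{Id}_{m_i}$. As in [8], its *multiplicity* is $\max_i m_i$. We write $\mu(c)$ for the multiplicity of $\mathcal A(c)$.

The *width* of a permutation group on $\Omega$ is the largest dimension of an irreducible constituent of $\mathbb C^\Omega$. The width of a coset $G\lambda$ is that of $G$.

**Lemma 2.1.**

(a) If some matrix in $\mathcal A(c)$ has all eigenspaces of dimension at most $k$, then $\mu(c)\le k$.

(b) If $c$ is coherent and $\varnothing\ne B\subseteq\Omega$, then $\mu(c|_B)\le\mu(c)$, and every tight coset on $B$ has width at most $\mu(c)$.

(c) Width does not increase on passing to a subgroup, an invariant subset or an equivariant quotient. A group of width $w$ acts on ordered pairs with width at most $w^2$. Its wreath product with $S_m$, acting on $m$ disjoint copies, has width at most $mw$.

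The adjacency matrix and both Laplacians belong to $\mathcal A(c)$, so part (a) applies to each. The published results we use are stated in Appendix A, and all proofs are in Appendix B.

## 3 Width: Canonizing Strings under Groups with Small Representations

In this section we show that the superpolynomial part of the cost of canonizing a string depends only on the width of the group.

**Theorem 3.1.** Strings can be canonized under any $G\le S_n$ of width at most $K$ in time $\operatorname{qp}(K)\,n^{O(1)}$.

### 3.1 A Reduction to Abelian Bundles

Call a $G$-set an *abelian bundle with $q$ fibers* if it comes with a free action of an abelian group $A$ that commutes with $G$ and has at most $q$ orbits. These orbits, the fibers, may be arbitrarily large.

The next lemma supplies enough bundles to encode every string. Its proof repeatedly passes to a subgroup of index $K^{O(1)}$ on which an irreducible representation splits, and keeps a piece of at most half the dimension.

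**Lemma 3.2.** Let $G\le S_n$ have width at most $K$, and let $W$ be an isotypic component of the $G$-module $\mathbb Q^n$. In time $(nK)^{O(1)}$ one can find $H\le G$ of index $K^{O(\log K)}$ whose commutator subgroup $H'$ fixes a nonzero vector of $W$.

On a bundle we descend through a composition series of $A$. Small primes give small instances of string canonization. Large primes are coprime to the order of the group permuting the fibers, and can be removed by a linear projection.

**Lemma 3.3.** Strings on an abelian bundle with $N$ points and $q$ fibers can be canonized in time $\operatorname{qp}(q)\,N^{O(1)}$.

### 3.2 Primitive Groups: Small Degree or Small Order

We also need a dichotomy for primitive groups, the transitive groups that preserve no nontrivial partition.

**Lemma 3.4.** A primitive group $G$ of degree $m$ and width at most $K$ satisfies $m\le K^{O(\log K)}$ or $|G|\le 2Km$.

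In the first case we can afford all permutations of the $m$ points as a group. In the second we can list the elements of $G$.

## 4 Constructing Optimal Canonicalizations of Graphs

### 4.1 Combining Frames of Subgraphs

Fix a coherent graph $c$ on $n$ nodes with $\mu(c)\le k$. We use three equivariant operations on tight cosets.

The first, **Select**, takes a nonempty list of tight cosets on the same set. It keeps those with the lexicographically least relabeled graph and returns the smallest coset containing them. If they are $G_a\lambda_a$, this coset is $\langle G_a,\lambda_a\lambda_1^{-1}: a\rangle\lambda_1$. It is tight, since all these generators fix the least graph.

The other two operations take nonempty sets $B_i\subseteq\Omega$, $i\in I$, with tight cosets $\Lambda_i$. The sets may overlap.

**Lemma 4.1 (Merge).** Given also an ordered partition of $I$ into classes of size at most $m$, one can equivariantly compute a tight coset on $\bigcup_iB_i$ in time $\operatorname{qp}(mk)\,(n+|I|)^{O(1)}$.

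**Lemma 4.2 (Glue).** Given instead a labeling coset on $I$ of width at most $k$, one can equivariantly compute a tight coset on $\bigcup_iB_i$ in time $\operatorname{qp}(k)\,(n+|I|)^{O(1)}$.

By Lemma 2.1(b), the output of Glue again has width at most $k$. It can therefore serve as the index coset in the next application.

### 4.2 The Canonicalization Algorithm

**Lemma 4.3.** Let $c$ be homogeneous with at least two nodes and $\mu(c)\le k$. One can compute, equivariantly and in polynomial time:

- a partition $I$ of $\Omega$ into at least two blocks;
- a coherent graph $\bar c$ on $I$ with $\mu(\bar c)\le k$;
- a color $r$ of $\bar c$ that is a strongly connected digraph of out-degree at most $k$.

Algorithm 1 canonicalizes the blocks recursively. It then spreads a frame across $I$ along $r$, starting from a single block.

> **Algorithm 1: Frame$(c)$**
>
> **Require:** a graph $c$ on $\Omega$. **Ensure:** a tight coset on $\Omega$.
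>
> 1. If $|\Omega|=1$, return its labeling. Otherwise replace $c$ by its coherent closure.
> 2. If there are several diagonal colors, compute Frame$(c|_F)$ for each class $F$ of nodes with the same diagonal color. Return the Merge of these cosets, ordered by color.
> 3. Otherwise take $I,\bar c,r$ from Lemma 4.3. Compute $\Lambda_B=\text{Frame}(c|_B)$ for each $B\in I$.
> 4. For $y\in I$, let $N_y$ consist of $y$ and its out-neighbors in $r$. Compute a coset on $N_y$ that is tight for $\bar c$, by merging its singletons as one class.
> 5. For each $i\in I$:
>    - Start with $Y=\{i\}$ and its unique coset $\Theta$.
>    - While $Y\ne I$, apply Glue in $\bar c$ to $(N_y)_{y\in Y}$ with index coset $\Theta$. Replace $Y$ by $\bigcup_{y\in Y}N_y$ and $\Theta$ by the output.
>    - Apply Glue in $c$ to $(B,\Lambda_B)_{B\in I}$ with index coset $\Theta$, obtaining $\Lambda^{(i)}$.
> 6. Return Select$(\Lambda^{(i)}:i\in I)$.

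**Theorem 4.4.** Algorithm 1 deterministically computes an optimal frame, and hence a canonical form, of every graph $c$. If $c$ has $n$ nodes and $\mu(c)\le k$, it runs in time $\operatorname{qp}(k)\,n^{O(1)}$. In particular, this bound holds if the adjacency matrix, the Laplacian or the normalized Laplacian has all eigenspaces of dimension at most $k$.

The algorithm does not need to know $k$.

### 4.3 Consequences for Invariant and Equivariant Networks

**Corollary 4.5.** After the preprocessing of Theorem 4.4, the exact frame average of any backbone $\phi$, with graph-level or node-level outputs, takes one evaluation of $\phi$. Suppose $\phi$ is within $\varepsilon$ of an invariant or equivariant target, in the sup norm on a permutation-closed set of graphs. Then so is the average.

The canonical form also settles the choice of eigenvectors of an undirected graph. Apply any fixed basis rule to $c^*$, such as Gram–Schmidt on the projected coordinate axes [18], and pull the result back along a labeling in the frame. All signs and bases are then determined jointly, up to an automorphism of the graph.

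A canonical form is generally discontinuous in the edge weights. Weighted averaging can restore continuity [7], and here it does so with polynomially many terms. Let $\mathcal K$ be a compact, permutation-closed set of real symmetric $n\times n$ matrices whose eigenvalues have multiplicity at most $k$. Round all entries with a common threshold, as in the Lovász extension [16], and put
$$X^\theta=\eta\lfloor X/\eta+\theta\rfloor,\qquad \Phi_{\eta,\phi}(X)=\int_0^1\phi\bigl((X^\theta)^*\bigr)\,d\theta .$$

**Corollary 4.6.** For all sufficiently small $\eta>0$, the model $\Phi_{\eta,\phi}$ is invariant and continuous on $\mathcal K$. It takes at most $n(n+1)/2+1$ evaluations of $\phi$, each after a canonicalization of cost $\operatorname{qp}(k)\,n^{O(1)}$. If the backbone class is universal, these models uniformly approximate every continuous invariant function on $\mathcal K$.

## 5 Conclusion and Discussion

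We have shown that complete canonicalization of a graph costs only a quasipolynomial factor in the dimension of its largest eigenspace. Since $k\le n$, a polynomial factor would give a polynomial-time isomorphism test for all graphs.

The result is a worst-case complexity bound. It relies on Babai's algorithm and the classification of finite simple groups, and we do not propose it as a practical method. It also requires a bound on every eigenspace, so it does not cover truncated positional encodings. Exempting even the zero eigenvalue would include incidence graphs of arbitrary hypergraphs on $k/2$ vertices. We know of no comparable bound for those.

# Appendix

## A Background results and conventions

**(F1) String canonization [2, 3].** Strings can be canonized under any $G\le S_m$ in deterministic time $\operatorname{qp}(m)$ times a polynomial in the input length.

**(F2) Permutation group algorithms [13, 22].** The following can be computed in deterministic polynomial time: orders, membership, orbits, systems of maximal blocks, commutator subgroups and centers. So can kernels, preimages and point stabilizers for explicitly given actions. Given a proper normal subgroup $Z$ of $G$, one can also find a minimal normal subgroup of $G/Z$, and its simple factors if it is nonabelian.

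**(F3) Rational decomposition [9].** The primitive central idempotents of a semisimple algebra over $\mathbb Q$ can be computed in deterministic polynomial time.

We apply (F3) to the algebra $E$ of rational matrices commuting with $G\le S_n$, which is spanned by the orbits on pairs. This gives the projections $e_W$ onto the isotypic components of $\mathbb Q^n$. Each $W\otimes\mathbb C$ consists of $a$ copies of each of the $f$ Galois conjugates of one irreducible module $V$. We call $\dim V$ the *degree* of $W$. It is computable, because $\dim W=fa\dim V$, the algebra $e_WE$ has dimension $fa^2$, and its center has dimension $f$.

**(F4) Simple groups.** There is an absolute constant $C$ such that every nonabelian finite simple group $S$ satisfies
$$\sum_{\chi\in\operatorname{Irr}S}\chi(1)^{-2}\le C,\qquad |\operatorname{Out}S|\le C\log|S|.$$
The first bound follows from [14], where the sum is shown to tend to 1 as $|S|\to\infty$. The second is read off the tables in [6]. In particular, $S$ has at most $CK^2$ irreducible characters of degree at most $K$.

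In a transitive permutation module, $\chi$ occurs at most $\chi(1)$ times. Hence a transitive action of a group $G$ with width at most $K$ has degree
$$m\le K^2\cdot\#\{\chi\in\operatorname{Irr}G:\chi(1)\le K\}.\tag{1}$$

**Choices.** A group $G\le S_n$ has a generating list that depends only on $G$. For each $i,j$, take the lexicographically least element that fixes $1,\dots,i-1$ and sends $i$ to $j$, if there is one. This list is computable from a stabilizer chain. We always pass to it before running a deterministic subroutine, so the subroutine's choices depend only on $G$. These lists also order the subgroups of $S_n$.

**Chaining.** Let $y(x)$ be a $G$-equivariant function of $x$. Canonize $y(x)$, choose $g$ with $gy(x)=y^*$, and replace $x$ by $gx$ and $G$ by the stabilizer of $y^*$. The new orbit depends only on the old one. Canonizing the new instance and multiplying the resulting coset on the right by $g$ therefore canonizes the old instance. In particular, we may canonize $x$ by successively canonizing equivariant features that together determine it.

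## B Proofs

### B.1 Proof of Lemma 2.1

The minimal projections of $\bigoplus_iM_{n_i}(\mathbb C)\otimes\mathrm{Id}_{m_i}$ have ranks $m_i$. Every decomposition of the identity into minimal projections uses every summand. This has two consequences.

- Enlarging the algebra does not increase its multiplicity, since such a decomposition can be refined.
- For a projection $P\in\mathcal A$, passing to $P\mathcal AP$ on the range of $P$ does not increase it either, since minimal projections of $P\mathcal AP$ are minimal in $\mathcal A$.

(a) A matrix $\bigoplus_iX_i\otimes\mathrm{Id}_{m_i}$ has an eigenspace of dimension at least $m_i$ for each $i$.

(b) Let $P$ be the coordinate projection onto $B$, and let $\mathcal B$ be the algebra generated by $\mathcal A(c)$ and $P$. Then $P\mathcal BP$ has multiplicity at most $\mu(c)$. It is generated by the matrices $PXP$ with $X\in\mathcal A(c)$. As $c$ is coherent, these are linear combinations of color classes of $c|_B$. Thus $P\mathcal BP\subseteq\mathcal A(c|_B)$, which gives $\mu(c|_B)\le\mu(c)$.

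Automorphisms of $c|_B$ commute with $\mathcal A(c|_B)$, so they preserve the ranges of its minimal projections. Hence $\mathbb C^B$ is a sum of invariant subspaces of dimension at most $\mu(c)$.

(c) Invariant subsets and quotients give submodules, and restriction to a subgroup can only split constituents. The module on pairs is the tensor square. For the wreath product, the $m$ copies of a constituent together form an invariant subspace. ∎

### B.2 Proof of Lemma 3.2

We first prove one halving step.

**Lemma B.1.** Let $G\le S_n$ have width at most $K$. Let $W$ be an isotypic component of $\mathbb Q^n$, with complex constituent $V$ of dimension $D\ge2$. In time $(nK)^{O(1)}$ one can list at most $n+1$ subgroups of index $K^{O(1)}$, at least one of which is reducible on $V$.

*Proof.* The group $G$ permutes the nonzero projections of the coordinate vectors onto $W$, and these span $W$. Replace $G$ by its image in this action, taking preimages at the end. The new permutation group has width at most $K$, and $V$ is a faithful constituent of it.

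Each point stabilizer $G_u$ fixes a nonzero vector of $W$. It therefore fixes one of $V$, since Galois conjugates have fixed spaces of equal dimension. The center $Z$ of $G$ consists of the elements that act on $V$ as scalars. Thus $Z\cap G_u=1$, and $Z\neq G$ because $D\ge 2$.

We construct a subgroup $R$ that strictly contains $Z$, has $K^{O(1)}$ conjugates, and has a common eigenvector in $V$. Let $M/Z$ be a minimal normal subgroup of $G/Z$.

*Case 1: $M$ is abelian.* Take $R=M$.

*Case 2: $M/Z$ is abelian and $M$ is not.* By minimality, the center of $M$ is $Z$. For $g\in M\setminus Z$ there is thus $h\in M$ with $hgh^{-1}=zg$ for a scalar $z\ne1$. So $g$ has trace zero on $V$. Representatives of $M/Z$ are therefore orthogonal in $\operatorname{End}(V)$, and $|M/Z|\le D^2$. For any $g\in M\setminus Z$, the group $R=\langle g\rangle Z$ is abelian and has at most $D^2$ conjugates.

*Case 3: $M/Z\cong S^t$ with $S$ nonabelian simple.* The group $S^t$ contains an elementary abelian subgroup of rank $t$ and acts faithfully on $\operatorname{End}(V)$. Diagonalizing this subgroup gives $t\le D^2$.

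Let $L/Z$ be one simple factor and let $u$ be a point. Then $L/Z$ acts transitively on the $Z$-orbits in $Lu$, with width at most $K$. By (1) and (F4),
$$m:=|L:L_uZ|\le CK^4 .$$

If $L_u=1$, then $|S|=m$. Take the abelian group $R=\langle g\rangle Z$ with $g\in L\setminus Z$. It has at most $tm$ conjugates.

If $L_u\ne1$, take $R=L_uZ$. It strictly contains $Z$, and a nonzero vector fixed by $G_u$ is a common eigenvector. When $m=1$, it has at most $t$ conjugates. When $m>1$, we have $|S|\le m!$, and $R$ has at most $tm|\operatorname{Out}S|=K^{O(1)}$ conjugates by (F4).

In every case, list the conjugates of $R$ and compute $G_1=N_G(R)$ as a point stabilizer. Output $G_1$. If $R$ is abelian, also output the stabilizer in $G_1$ of each character of $R$ that occurs in the permutation module.

There are at most $n$ such characters. They can be listed as maps to $\mathbb Q/\mathbb Z$, because $R$ induces on each of its orbits a regular abelian group of order at most $n$. An irreducible $G_1$-submodule containing one of these characters contains all its conjugates. Each character therefore has at most $K$ conjugates, and its stabilizer is computable and has index at most $K$ in $G_1$.

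Suppose $V$ is irreducible under $G_1$. The common eigenvectors of $R$ span a nonzero $G_1$-invariant subspace, so they span $V$. Hence $R$ is abelian. Since $R\ne Z$, at least two of its characters occur in $V$. The stabilizer of either one preserves a proper nonzero subspace of $V$, and it is on our list. ∎

*Proof of Lemma 3.2.* Maintain a subgroup $H$ and an $H$-isotypic component of $\mathbb Q^n$ that meets $W$ nontrivially. Start with $G$ and $W$.

If the current degree $D$ exceeds 1, apply Lemma B.1. The current constituent occurs in $W\otimes\mathbb C$ and splits under one of the listed subgroups. That subgroup has a component of degree at most $D/2$ that meets $W$ nontrivially. Find such a subgroup and component with (F3), and continue.

After at most $\log K$ rounds the degree is 1 and the index is $K^{O(\log K)}$. Then $H'$ fixes a nonzero vector of $W\otimes\mathbb C$, and hence one of $W$. ∎

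### B.3 Proof of Lemma 3.3

Let $\Delta$ be the set of fibers, and fix an order on $A$. For a point $u$, define the word $x^u=(x(au))_{a\in A}$. For $\delta\in\Delta$, put
$$t(\delta)=\min_{u\in\delta}x^u,\qquad Y_\delta=\{u\in\delta:x^u=t(\delta)\}.$$
Since $G$ commutes with $A$, both $t$ and $Y$ are equivariant functions of $x$. Together they determine $x$. The set $Y_\delta$ is one orbit of the group $P_\delta\le A$ of translations preserving the word $t(\delta)$.

First canonize $t$ by (F1), on at most $q$ points. By chaining, we may now assume that $G$ fixes $t$. In particular, $P_{g\delta}=P_\delta$ for $g\in G$.

Fix a composition series $A=A_0>\dots>A_\ell=1$, and let $Y^j=(A_jY_\delta)_{\delta\in\Delta}$. The group fixes $Y^0$, and $Y^\ell=Y$. It suffices to canonize $Y^j$ under a group $G$ that fixes $t$ and $Y^{j-1}$.

Let $p=|A_{j-1}:A_j|$, a prime. Each set $A_{j-1}Y_\delta$ splits into either one or $p$ orbits of $A_jP_\delta$. Let $\Delta'$ be the set of fibers where there are $p$. The group $G$ permutes these $p|\Delta'|$ orbits and commutes with the free action of $A_{j-1}/A_j$ on them. The feature $Y^j$ selects one orbit in each fiber. If $p\le q$, we canonize it by (F1), on at most $q^2$ points.

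Suppose $p>q$, and work in the image of $G$ on these orbits. In each fiber, use the least orbit and a fixed generator of $A_{j-1}/A_j$ to identify the orbits with $\mathbb F_p$. Then $Y^j$ is a vector $s\in\mathbb F_p^{\Delta'}$, and $G$ acts by
$$gs=\bar gs+b_g,$$
where $\bar g$ permutes coordinates. The group $\bar G$ of these permutations has order dividing $q!$, which is prime to $p$. The translations in $G$ form a $\bar G$-invariant subspace $T$.

By Maschke's theorem, there is a linear projection $\pi$ with kernel $T$ that commutes with $\bar G$. The affine action of $G$ on $\mathbb F_p^{\Delta'}/T$ factors through $\bar G$, so averaging an orbit gives a fixed point $s_0+T$. Both $\pi$ and $s_0$ can be found by solving linear equations given by the generators. For $\pi$, require that $\mathrm{Id}-\pi$ maps into $T$, is the identity on $T$, and commutes with the generators of $\bar G$.

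Define $y(s)=\pi(s-s_0)$. Since $gs_0-s_0\in T$,
$$y(gs)=\pi\bigl(\bar g(s-s_0)+gs_0-s_0\bigr)=\bar g\,y(s).$$
So $y(s)$ is an equivariant string on at most $q$ points. Canonize it by (F1), obtaining $y^*$.

The vectors mapped to $y^*$ form the set $s^*+T$, where $s^*=s_0+y^*$. The translations act regularly on this set, so we may take $s^*$ as the canonical representative. Any $g$ with $\bar gy(s)=y^*$ can be corrected by a unique translation in $T$ to send $s$ to $s^*$. In the same way, each element of the stabilizer of $y^*$ can be corrected to fix $s^*$. This correction is a homomorphism onto the stabilizer of $s^*$, so applying it to generators yields the required coset.

There are at most $1+\log N$ calls to (F1), and all other work is polynomial. ∎

### B.4 Proof of Theorem 3.1

Replace letters by their ranks, so that $x\in\mathbb Z^n$. For each isotypic component $W$, take $H$ from Lemma 3.2 and form the $G$-set and string
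$$\Omega_W=\{(gH,gO):g\in G,\ O\text{ an orbit of }H'\text{ on }[n]\},\qquad x_W(gH,gO)=\sum_{i\in gO}x_i .$$
The set $\Omega_W$ has at most $n|G:H|$ points, and $x\mapsto x_W$ is equivariant.

The indicator vectors of the sets $gO$ span a $G$-submodule that contains every $H'$-fixed vector. The irreducible rational submodules of $W$ are all isomorphic, so each contains a nonzero $H'$-fixed vector. The span therefore contains $W$. Consequently, the strings $x_W$ together determine $x$.

Let $\mathcal O$ be an orbit of $H$ on the set of $H'$-orbits. The group $A$ induced by $H$ on $\mathcal O$ is abelian and transitive, hence regular. On the $G$-orbit $\{(gH,gO):g\in G,\ O\in\mathcal O\}$, define
$$a\cdot(gH,gO)=(gH,g(aO)).$$
This is well defined because $A$ is abelian. The action is free, commutes with $G$, and has $|G:H|=K^{O(\log K)}$ orbits.

We have encoded $x$ by strings on at most $n^2$ abelian bundles. They remain bundles for every subgroup of $G$. Canonize the strings in turn by Lemma 3.3 and chaining. ∎

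### B.5 Proof of Lemma 3.4

Assume $m\ge2$. Every nontrivial normal subgroup of $G$ is transitive, and so fixes only constant vectors. Hence $G$ acts faithfully on each nontrivial constituent and embeds in $\mathrm{GL}_K(\mathbb C)$. Let $M$ be a minimal normal subgroup.

Suppose $M\cong S^t$ is nonabelian. Diagonalizing an elementary abelian subgroup of rank $t$ gives $t\le K$. An irreducible character of $S^t$ of degree at most $K$ has at most $\log K$ nontrivial tensor factors. Applying (1) and (F4) to $M$, we get
$$m\le K^2(1+CK^3)^{\log K}.$$

Suppose $M$ is elementary abelian. Then it is regular, and $G=M\rtimes H$ for a point stabilizer $H$. The group $H$ acts faithfully and irreducibly on $M$, and therefore on its dual space $U$, which has $m$ elements. Every character of $M$ occurs in the permutation module, so all $H$-orbits on $U$ have size at most $K$. By the orbit-counting lemma,
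$$\frac1{|H|}\sum_{h\in H}|\ker(h-1)|\ge \frac mK .$$

If $|H|\le2K$, we are done. Otherwise the identity contributes less than $m/(2K)$, so some $h\ne1$ has $|(h-1)U|<2K$. By irreducibility, the conjugates of $(h-1)U$ span $U$. Choose conjugates $h_1,\dots,h_j$ of $h$ such that the spaces $U_i=\sum_{l\le i}(h_l-1)U$ increase strictly from $U_0=0$ to $U_j=U$. Then $m\le(2K)^j$.

It remains to show $j\le2\log K$. Take a uniform $v\in U$ and independent uniform bits $b_1,\dots,b_j$. Put
$$z=h_1^{b_1}\cdots h_j^{b_j}v,\qquad w_i=h_{i+1}^{b_{i+1}}\cdots h_j^{b_j}v .$$
The maps $h_1,\dots,h_{i-1}$ change a vector only by elements of $U_{i-1}$, so
$$z\equiv w_i+b_i(h_i-1)w_i\pmod{U_{i-1}}.$$
The vector $w_i$ is uniform and is determined by $v$ and $b_{>i}$. With probability at least $1/2$, we have $(h_i-1)w_i\notin U_{i-1}$, and then $z$ reveals $b_i$. The chain rule for mutual information gives
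$$\frac j2\le\sum_{i=1}^j\mathbb I(b_i;z\mid v,b_{>i})\le\mathbb H(z\mid v)\le\log K,$$
where the last step holds because $z$ lies in the orbit of $v$. Hence $m\le(2K)^{2\log K}$. ∎

### B.6 Proof of Lemma 4.1

Write $\Lambda_i=G_i\lambda_i$. Refine the ordered partition of $I$ by the pair $(|B_i|,G_i)$. Consider the disjoint union $\widetilde B=\{(i,u):u\in B_i\}$ and all its labelings of the following kind:

- the classes appear in order;
- the indices within a class appear in any order;
- each $B_i$ receives consecutive labels according to a member of $\Lambda_i$.

These form a coset $G\lambda$, where $G$ is a direct product of wreath products. By Lemma 2.1, $G$ has width at most $mk$, and it acts on pairs with width at most $(mk)^2$.

Let $x$ be the string $((i,u),(j,v))\mapsto c(u,v)$. Canonize $\lambda x$ under $G$ by Theorem 3.1, and compose the resulting coset with $\lambda$. This gives a subcoset of $G\lambda$ that does not depend on the representative $\lambda$. All its labelings produce the same string.

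In a coherent graph, $c(u,v)$ determines whether $u=v$. So these labelings all give the same partition of the labels into sets of copies of one node. Number the parts by their least elements. The group of the subcoset permutes the parts, so the induced labelings of $\bigcup_iB_i$ form a coset. This coset is tight, and every step was equivariant. ∎

### B.7 Proof of Lemma 4.2

Let $\Theta=G\theta$ be the index coset. We recurse on $|I|$. If $I=\{i\}$, return $\Lambda_i$. Whenever a labeling is restricted to a subset, we renumber its values in increasing order.

*$G$ is intransitive.* Pull its orbits back to $I$ and order them by least label. This ordered partition does not depend on $\theta$. On each part $J$, the restriction of $\Theta$ is a coset of width at most $k$. Recursively compute a tight coset on each $B_J=\bigcup_{i\in J}B_i$. Merge the results in the given order, with singleton classes.

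*$G$ is transitive.* Choose a system of $m\ge2$ maximal blocks, depending only on $G$, and pull it back to $I$. For a block $J\subseteq I$, take the members of $\Theta$ that send $J$ to the block containing label 1, and restrict them to $J$. This is a coset of width at most $k$. Recursively compute a tight coset on each $B_J$.

The coset $\Theta$ also induces a coset of orderings of the blocks. Its group $\bar G$ is primitive and has width at most $k$.

- If $|\bar G|\le m^2$, run Merge with singleton classes for each of these orderings, and apply Select to the results.
- Otherwise Lemma 3.4 gives $m\le k^{O(\log k)}$ or $m^2<2km$. In both cases $m\le k^{O(\log k)}$. Run Merge with all $m$ blocks in one class.

All steps are equivariant and return tight cosets. The recursion tree has at most $2|I|$ nodes. Each node makes at most $|I|^2$ calls to Merge, with classes of size $k^{O(\log k)}$. ∎

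### B.8 Proof of Lemma 4.3

Let $X$ be the 0/1 matrix of a union of colors. The equivalence relation it generates is the support of $(\mathrm{Id}+X+X^\top)^n$, so it is again a union of colors.

Start from the equality relation and scan the colors in order. Adjoin a color whenever the generated equivalence relation still has at least two classes. Let $I$ be the final set of classes. By construction, adjoining any color outside the final relation connects all of $\Omega$.

By homogeneity, the classes have equal size. The projection $P$ that averages within classes thus lies in $\mathcal A=\mathcal A(c)$. The algebra $P\mathcal AP$ consists exactly of the matrices in $\mathcal A$ that are constant on each product of two classes. It is therefore closed under entrywise products, and defines a homogeneous coherent graph $\bar c$ on $I$. Order its colors by the least color of $c$ they contain. By B.1, $\mu(\bar c)\le k$.

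Every off-diagonal color of $\bar c$ is weakly connected, by the choice of $I$. Its in- and out-degrees agree, so it is strongly connected.

Let $\bar c$ have $s$ colors, and write its algebra as $\bigoplus_iM_{n_i}(\mathbb C)\otimes\mathrm{Id}_{m_i}$. Then $s=\sum_in_i^2$. The constant vectors give a summand with $n_0=m_0=1$. Hence
$$|I|-1=\sum_{i\ne0}n_im_i\le k\sum_{i\ne0}n_i^2=k(s-1).$$
The out-degrees of the $s-1$ off-diagonal colors sum to $|I|-1$. Take $r$ to be the first such color of minimum out-degree. ∎

### B.9 Proof of Theorem 4.4

We use induction on $n$. Passing to the coherent closure preserves $\mu$, and a coset that is tight for the closure is tight for the input. By Lemma 2.1(b), every recursive call has multiplicity at most $k$ and fewer nodes. Thus the recursive calls return tight cosets, and Step 2 is correct by Lemma 4.1.

In Step 4, each $N_y$ has at most $k+1$ elements. In Step 5, $\Theta$ is always tight for the coherent graph $\bar c$. It has width at most $k$ by Lemmas 4.3 and 2.1(b), so every call to Glue meets the hypothesis of Lemma 4.2. Since $r$ is strongly connected, the loop ends within $|I|-1$ iterations. Each $\Lambda^{(i)}$ is tight on $\Omega$, and so is the output of Select.

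An isomorphism of inputs carries the computation started at $i$ to the one started at the image of $i$. Step 6 uses all starting blocks, so the algorithm is equivariant. Its output is therefore an optimal frame.

Each call that recurses partitions its nodes into at least two parts and recurses once on each part. There are thus at most $2n$ calls. Each performs $O(n^2)$ operations Merge, Glue and Select, each of cost $\operatorname{qp}(k)\,n^{O(1)}$. ∎

*Remark.* For isomorphism testing, the string isomorphism algorithm of [2] can replace (F1). Run Algorithm 1 on both graphs, and answer each call to (F1) with the first string encountered in the same orbit of the same group. This at most squares the number of calls.

### B.10 Proof of Corollaries 4.5 and 4.6

Let the frame be $G\lambda$. The graph-level average is $\phi(c^*)$. The node-level average at $v$ is
$$\frac1{|G|}\sum_{g\in G}\phi(c^*)_{g\lambda(v)},$$
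which is the mean of $\phi(c^*)$ over the orbit of $\lambda(v)$. Frame averaging fixes invariant and equivariant targets and does not increase the sup norm. This proves Corollary 4.5.

For Corollary 4.6, the entries of $X^\theta-X$ are at most $\eta$ in absolute value, so its operator norm is at most $n\eta$. Suppose $k<n$, and let $\sigma_1\le\dots\le\sigma_n$ denote eigenvalues. By compactness,
$$\gamma=\min_{X\in\mathcal K}\ \min_i\bigl(\sigma_{i+k}(X)-\sigma_i(X)\bigr)>0 .$$
If $2n\eta<\gamma$, Weyl's inequality shows that every $X^\theta$ has multiplicities at most $k$. For $k\ge n$ this is automatic. So Theorem 4.4 applies.

Each entry of $X^\theta$ changes at most once as $\theta$ runs through $[0,1)$, which bounds the number of terms. Rounding commutes with permutations, which gives invariance. Only finitely many rounded matrices arise from $\mathcal K$, and the set $\{\theta:X^\theta\ne Y^\theta\}$ has measure at most $\sum_{i,j}|X_{ij}-Y_{ij}|/\eta$. This gives continuity.

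Finally, extend a continuous invariant target $f$ to all symmetric matrices by Tietze's theorem, and average the extension over permutations. Choose $\eta\le1$ so small that $|f(X^\theta)-f(X)|\le\varepsilon$ on $\mathcal K$. Choose $\phi$ within $\varepsilon$ of $f$ on the closed entrywise 1-neighborhood of $\mathcal K$. Since $f((X^\theta)^*)=f(X^\theta)$, we obtain $|\Phi_{\eta,\phi}-f|\le2\varepsilon$ on $\mathcal K$. ∎

## C Related work

### C.1 Eigenvalue multiplicity

The closest earlier work is that of Evdokimov and Ponomarenko [8] and Arvind and Rattan [1]. The multiplicity of a coherent algebra, the corresponding parameter of a permutation group, and the reduction to primitive pieces come from [8]. Growing outward from a fixed vertex along a graph of small degree goes back to Luks [17], and canonization within cosets to Babai and Luks [5]. Theorem 3.1 and Lemmas 3.4 and 4.2 are the new ingredients that remove the exponential dependence on $k$.

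### C.2 Parameterized quasipolynomial algorithms

The algorithms for degree [10], genus [19] and treewidth [23] run in time $n^{\operatorname{polylog}k}$ in their respective parameters. For eigenvalue multiplicity we obtain a stronger form of bound, in which the exponent of $n$ is an absolute constant. We use Babai's algorithm only as a black box.

### C.3 Canonicalization in graph learning

The spectral frames of Puny et al. [20] and Ma et al. [18] are cheap to construct, but can contain exponentially many distinct relabelings. SignNet and BasisNet [15] process eigenspaces separately, and their first-order versions are not universal [18]. The canonicalization of [12] is complete for simple spectrum. Theorem 4.4 gives completeness at every multiplicity.
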